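# Solving Combinatorial Exchanges with Substitutes: Approximation Schemes via a Few Partial Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

Kothari, Sandholm, and Suri showed that an exchange in $k$ items can be cleared optimally with $k$ partially accepted bids, but that XOR-constraints make the problem NP-hard however many bids are partial. We show that this obstacle disappears if an arbitrarily small fraction of the surplus may be lost. Suppose each participant offers an XOR of at most $m$ options. We find a matching that has at most $k$ partial bids, obeys every XOR-constraint, balances every item exactly, and earns $1-\varepsilon$ times the best surplus possible with any number of partial bids. The time is $m^{\mathrm{poly}(k/\varepsilon)}$ times a fixed polynomial in the input length. No assumption is made on the sizes of the bids or of the surplus. The proof rests on a multiplicative analogue of the Shapley–Folkman lemma.

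For fixed $k$ we also give a fully polynomial scheme. A variant earns $1-\varepsilon$ times the all-or-nothing optimum while trimming at most $k+1$ bids, by fractions that sum to at most $\varepsilon$. We characterize the bidding languages in which this variant is possible. Finally, we answer the same authors' question about budgets and capacities. For fixed $k$ and $g$ such constraints, and assuming P ≠ NP, a polynomial-time algorithm needs exactly $k+g$ partial bids to match the all-or-nothing optimum, and exactly $k$ to approximate it.

## Introduction

A combinatorial exchange lets many buyers and sellers bid on bundles of goods. Bundle bids express complementarity. To express substitutability, a participant must also be able to declare some of its bids mutually exclusive, or subject to a common budget. Implemented exchanges therefore use languages with logical connectives (Lubin *et al.* 2008).

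Such markets resist approximation as well as exact solution (Sandholm *et al.* 2002; Babaioff, Briest, & Krysta 2008). Supply must meet demand in every item, and the surplus may be a tiny difference of two large sums. Kothari, Sandholm, and Suri (2003) proposed accepting a few bids partially. For unconstrained bids on $k$ items, they showed that linear programming gives an optimal matching with at most $k$ partial bids. For XOR-bids they proved NP-hardness even with one item, and concluded that partial acceptance is of no help there.

Earlier approximation schemes concern one-sided markets. Single-item auctions have fully polynomial schemes (Ibaraki 1980; Kothari, Parkes, & Suri 2005). So do auctions with a fixed number of items, if supply may be exceeded slightly (Krysta, Telelis, & Ventre 2015). With partial acceptance, that excess can be scaled away. These schemes, like the general method of Papadimitriou and Yannakakis (2000), approximate nonnegative totals. In an exchange, a small relative error in such a total can destroy both the balance and the whole surplus.

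Other approaches give different guarantees. The Shapley–Folkman lemma yields additive errors, measured by the size of individual participants (Starr 1969; Aubin & Ekeland 1976). Exact algorithms for block-structured programs depend on the magnitudes of the quantities (Cslovjecsek *et al.* 2021). Encz, Mastrolilli, and Vercesi (2025) show that branch and bound is an approximation scheme for certain knapsack and scheduling problems, again with nonnegative data. We know of no earlier approximation scheme for the surplus of a multi-item exchange with XOR-bids.

### Whole Bids, Partial Bids, and Exclusive Bids

There are $k$ items and $N$ bids, and the input has binary length $L$. Put $d=k+1$. A bid $b$ is a vector $a_b=(q_b,p_b)\in\mathbb Z^k\times\mathbb Z$, where $q_b$ is the bundle received and $p_b$ is the payment offered. Goods sold and payments requested are negative. A bid may both buy and sell.

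The participants' constraints define a family of *admissible* sets of bids, which contains the empty set. A *matching* is a vector of *fills* $x\in[0,1]^N$ whose support is admissible and which satisfies $\sum_b x_bq_b=0$. Bid $b$ is *partial* if $0<x_b<1$. Thus an XOR-constraint forbids even a small fill of a second alternative. The *shortfall* of a matching is $\sum_{b:x_b>0}(1-x_b)$.

### Clearing Objectives

The *surplus* of a matching is $\sum_b x_bp_b$. Let $P^0$ be the maximum surplus with no partial bids. When the admissible family is closed under subsets, let $P^*\ge P^0$ be the maximum with any number of partial bids.

Free disposal of an item can be modeled by unconstrained bids for $1,2,4,\ldots$ units at price zero. To maximize *trade volume* without subsidy, make money an extra item with free disposal, and replace each price by the number of units bought. All our algorithms therefore apply to volume, with $k+1$ in place of $k$. Throughout, $1/\varepsilon$ is an integer greater than 1.

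### Our Results

Our main result concerns participants who each submit an XOR of at most $m$ options. We obtain surplus $(1-\varepsilon)P^*$ with at most $k$ partial bids in time $m^{\mathrm{poly}(k/\varepsilon)}L^{O(1)}$ (Theorem 1). The size of the search tree depends on neither the number of participants nor the numbers in their bids. The same argument shows that the XOR-constraints of all but $m^{\mathrm{poly}(k/\varepsilon)}$ participants can be relaxed with little effect on the optimum (Theorem 2).

For fixed $k$, Theorem 3 gives a scheme polynomial in $L$ and $1/\varepsilon$, for OR/XOR formulas among other languages. It also obtains $(1-\varepsilon)P^0$ with at most $k+1$ partial bids and shortfall at most $\varepsilon$. Theorem 4 identifies exactly the languages that permit this second guarantee. Without partial bids, even two-item auctions have neither a fully polynomial scheme nor one with running time $f(\varepsilon)L^{O(1)}$, under standard assumptions (Magazine & Chern 1984; Kulik & Shachnai 2010).

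Theorem 5 determines the number of partial bids needed under budgets and capacities. Theorem 6 shows that, under the Exponential Time Hypothesis, the exponents of both $L$ and $1/\varepsilon$ in a fully polynomial scheme must grow linearly with $k$.

## Exchanges with XOR-Bids

In this section each participant divides its bids into at most $m$ *options*, where $m\ge2$. All its accepted bids must come from one option. An ordinary XOR-bid has one bid per option, and an OR of XOR-bids can be treated as several participants.

For option $j$ of participant $i$, let $Z_{ij}$ be the set of vectors $\sum_b x_ba_b$ obtained by filling the bids of that option arbitrarily. This set is convex and contains $0$. Put $X_i=\bigcup_j Z_{ij}$. A matching with surplus $\tau$ exists exactly when $(0,\tau)\in\sum_iX_i$.

We use four known facts.

- **Few partial bids** (Kothari, Sandholm, & Suri 2003). Maximizing surplus over the fills of a fixed set of bids is a linear program. Its vertices have at most $k$ partial bids, or $k+g$ if $g$ linear constraints are added.
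- **Shapley–Folkman** (Starr 1969). Given a sum of convex combinations in $\mathbb R^d$, the weights can be changed within their supports so that the sum is unchanged and all but at most $d$ combinations use a single point. A basic solution of the linear system does this in polynomial time.
- **Colorful Carathéodory** (Bárány 1982). If $z\in\mathbb R^d$ lies in the convex hull of each of $d+1$ sets, then it is a convex combination of $d+1$ points, one from each set.
- **Spanners** (Awerbuch & Kleinberg 2008). Every finite list of rational vectors contains a basis of its span in which every listed vector has coefficients in $[-2,2]$. We call it a *spanner*. It is found in polynomial time by repeatedly swapping in a vector with a larger coefficient, which more than doubles the volume of the basis.

### Relaxed Trades and Their Cores

The *relaxation* gives the options weights $\lambda_{ij}\ge0$ with $\sum_j\lambda_{ij}=1$, and requires $0\le x_b\le\lambda_{ij}$ for each bid of option $(i,j)$. It maximizes surplus subject to balance. To *fix* participant $i$ to option $j$ is to impose $\lambda_{ij}=1$.

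The relaxation alone guarantees nothing. Suppose a seller gives away either one unit of $A$ or one unit of $B$, and a buyer offers 1 for the pair. The relaxation has value $1/2$, while $P^*=0$.

A *relaxed trade* for $z\in\mathbb R^d$ is a representation

$$z=\sum_i y_i,\qquad y_i=\sum_j\lambda_{ij}v_{ij},\qquad v_{ij}\in Z_{ij},$$

in which each $\lambda_i$ is a probability vector, and all but at most $d$ participants put their whole weight on one option. These participants are *pure*, and the others are *split*. By Shapley–Folkman, a solution of the relaxation with value $\tau$ gives a relaxed trade for $(0,\tau)$ in which every fixed participant is pure on its fixed option.

Define

$$\delta=\frac\varepsilon2,\quad r=d(d+1),\quad h=\frac{2dr}{\delta^2},\quad H=h+\frac{2dr(h+1)}{\delta},\quad \kappa=d(H+1).$$

We arrange some of the pure participants of a relaxed trade in $H$ *layers*. Layer $\ell$ is a spanner of the vectors $y_i$ of the pure participants outside layers $1,\ldots,\ell-1$. A layer has at most $d$ members, and is empty if no nonzero vector remains. The *core* consists of the split participants and the $H$ layers, so it has at most $\kappa$ members.

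The layers can stand in for participants below them.

**Lemma 1** *Let $e=\sum_i\mu_iy_i$, where the sum is over pure participants outside the first $\ell$ layers. Choose any $g\ge1$ of those layers. Then $e$ is a linear combination of their members' vectors, with every coefficient at most $2\sum_i|\mu_i|/g$ in absolute value.*

PROOF. In each chosen layer, $e$ has a representation with coefficients bounded by $2\sum_i|\mu_i|$. The layers are disjoint, so the average of these representations has the stated bound. □

### Merging Relaxed Trades

Call two relaxed trades *compatible* if every participant who belongs to both cores is pure in both and uses the same option. Nothing is required of the other participants. A single relaxed trade may be impossible to round, but a few compatible ones can always be merged.

**Lemma 2** *If $z$ has $r$ pairwise compatible relaxed trades, then $(1-\delta)^2z\in\sum_iX_i$. Options realizing this can be found in $(dm+1)^{d+1}$ times polynomial time.*

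PROOF. Index the trades by $t$. Let $y_i^t$ be the vectors of trade $t$, let $S_t$ be its split set, and let $K_t$ be its core. Write $c_t=\sum_{i\notin S_t}y_i^t$ for its pure part. Call a participant *reserved* if, in some trade, it is split or belongs to one of the first $h$ layers. The set $R$ of reserved participants has size at most $dr(h+1)$.

*Step 1: choose weights for the trades.* Let $Y_t$ consist of $c_t$ and the points $c_t+d\,v_{ij}^t$ for $i\in S_t$. Then $z\in\operatorname{conv}Y_t$, since

$$z=\Big(1-\frac{|S_t|}{d}\Big)c_t+\sum_{i\in S_t}\sum_j\frac{\lambda^t_{ij}}d\,\big(c_t+d\,v^t_{ij}\big).$$

Divide the trades into $d$ groups of size $d+1$. Apply the colorful Carathéodory theorem in each group, and average the $d$ results. This gives

$$z=\sum_t\theta_t(c_t+d\,v_t),\qquad \sum_t\theta_t=1,\qquad 0\le\theta_t\le\frac1d. \tag{1}$$

Here $v_t$ is either zero or a point of $X_i$ for one $i\in S_t$. Give that participant the vector $(1-\delta)^2d\theta_tv_t$, which lies in $X_i$. Give the other members of $S_t$ the vector $0$. Compatibility makes the sets $S_t$ disjoint, so these assignments do not conflict.

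By (1), it remains to obtain $(1-\delta)^2\sum_t\theta_tc_t$ from the participants who are split in no trade.

*Step 2: remove reserved participants from trades whose cores omit them.* Fix $t$. Apply Lemma 1 to $\sum_{i\in R\setminus K_t}y_i^t$, using layers $h+1,\ldots,H$. The resulting coefficients $\gamma_i$ satisfy $|\gamma_i|\le2|R|/(H-h)\le\delta$. Set

$$\sigma_i^t=\begin{cases}0& i\in S_t\cup(R\setminus K_t),\\ (1-\delta)(1+\gamma_i)& i\text{ in layers }h+1,\ldots,H\text{ of trade }t,\\ 1-\delta&\text{otherwise.}\end{cases}$$

Then $0\le\sigma_i^t\le1$ and $\sum_i\sigma_i^ty_i^t=(1-\delta)c_t$. The vector still to be obtained is therefore

$$\sum_iu_i,\qquad\text{where}\quad u_i=(1-\delta)\sum_t\theta_t\sigma_i^ty_i^t. \tag{2}$$

A participant who is split in one trade is reserved and lies in no other core. Hence it has $u_i=0$.

*Step 3: assign each unreserved participant to one trade.* Put

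$$\omega_t=(1-\delta)\theta_t+\frac\delta r,\qquad \varphi_t=\frac{(1-\delta)\theta_t}{\omega_t}.$$

Then $\sum_t\omega_t=1$, $\varphi_t\le1$, and $\varphi_t\le(1-\delta)\theta_tr/\delta$. The last bound keeps the rounding error of a trade proportional to its weight, however small that weight is.

For $i\notin R$, the vector $u_i$ is the convex combination, with weights $\omega_t$, of the points $\varphi_t\sigma_i^ty_i^t$. These points lie in $X_i$, because $i$ is pure in every trade. Apply Shapley–Folkman to $\sum_{i\notin R}u_i$, and call the new weights $\omega_{it}$. Outside a set $E$ of at most $d$ participants, each unreserved participant now uses a single point, and we give it that point. We give the members of $E$ the vector $0$. The amount omitted is $\sum_te_t$, where

$$e_t=\sum_{i\in E}\omega_{it}\varphi_t\sigma_i^ty_i^t.$$

*Step 4: restore the omitted amount.* The members of $E$ are unreserved, so they lie outside the first $h$ layers of every trade. By Lemma 1, $e_t=\sum_i\beta_i^ty_i^t$, where $\beta^t$ is supported on the first $h$ layers of trade $t$ and

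$$|\beta_i^t|\le\frac{2d\varphi_t}h\le\delta(1-\delta)\theta_t.$$

Give each reserved participant who is split in no trade the vector

$$\sum_t\big[(1-\delta)\theta_t\sigma_i^t+\beta_i^t\big]\,y_i^t. \tag{3}$$

If $\beta_i^t\ne0$, then $\sigma_i^t=1-\delta$. Since $\delta\le1/2$, every bracket lies in $[0,\theta_t]$, so the brackets sum to at most 1. Moreover, a bracket is nonzero only if $i\in K_t$. By compatibility, all the vectors with nonzero brackets belong to a single set $Z_{ij}$. That set is convex and contains $0$, so it contains (3).

The vectors assigned in Steps 3 and 4 sum to (2). With those of Step 1, they sum to $(1-\delta)^2z$.

Step 1 can try all of the at most $(dm+1)^{d+1}$ choices in each group. The other steps take polynomial time. □

### Surplus Maximization by Branching

We now show that any sufficiently long path in a suitable search tree contains compatible trades. Let $T=r(\kappa+1)$.

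**XOR-Max-Surplus**

1. Start at a root on level 1, with no participant fixed.
2. At each node, solve the relaxation. Compute a relaxed trade and its core.
3. If the level is less than $T$, create one child for each way of fixing all the unfixed members of the core. If there are none, create one identical child.
4. For each path to level $T$:
   - Scale its trades down to the value $\tau$ of the last node, keeping their cores.
   - Select $r$ pairwise compatible trades and merge them by Lemma 2.
   - Fix the resulting options and compute an optimal vertex matching.
5. Return the best matching found.

Values do not increase along a path. Multiplying a trade by a number in $(0,1]$ preserves its options and layers, so the scaling in Step 4 is valid. If $\tau=0$, we use the empty matching instead.

**Lemma 3** *Every path to level $T$ contains $r$ pairwise compatible trades, and they can be found in polynomial time.*

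PROOF. Let $K_t$ be the core on level $t$, and let $F_t\subseteq K_t$ be its unfixed members. The sets $F_t$ are disjoint. Join levels $s<t$ if $K_t$ meets $F_s$. Each level has at most $\kappa$ earlier neighbors, so greedy coloring uses at most $\kappa+1$ colors. Some color has at least $r$ levels.

Let $s<t$ have this color, and let $i\in K_s\cap K_t$. Then $i\notin F_s$, so $i$ was already fixed on level $s$. It is therefore pure on the same option in both trades. □

**Theorem 1** *Consider an exchange with $k$ items in which each participant submits an XOR of at most $m$ options. A matching with surplus at least $(1-\varepsilon)P^*$ and at most $k$ partial bids can be found deterministically in time $m^{O(k^{16}/\varepsilon^6)}L^{O(1)}$. The implied constants are absolute.*

PROOF. Follow the path that fixes participants to their options in an optimal matching. That matching remains feasible in every relaxation on the path, so the last value $\tau$ is at least $P^*$. Lemmas 2 and 3 produce options that allow surplus $(1-\delta)^2\tau\ge(1-\varepsilon)P^*$. An optimal vertex for these options has at most $k$ partial bids.

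There are at most $m^{\kappa T}$ paths, with $\kappa=O(k^7/\varepsilon^3)$ and $T=O(k^9/\varepsilon^3)$. Every relaxation uses the original data, so bit lengths do not grow along a path. Lemmas 2 and 3 bound the remaining work. □

Ordinary branch and bound does not compute cores. It still closes the gap within a number of nodes independent of the size of the market, although our bound is larger.

**Theorem 2** *There is a number $D=m^{O(k^{14}/\varepsilon^6)}$, depending only on $k$, $m$ and $\varepsilon$, such that the following hold in the setting of Theorem 1.*

*(a) If each node branches on exactly the split participants of its relaxed trade, then every relaxation on level $D$ has value at most $P^*/(1-\varepsilon)$.*

*(b) There is a set of at most $dD$ participants such that enforcing their XOR-constraints, and relaxing all others, gives value at most $P^*/(1-\varepsilon)$.*

PROOF. Put $s=\kappa+rm^\kappa$ and $D=(\kappa+1)!\,s^{\kappa+1}$. We claim that any $D$ relaxed trades with pairwise disjoint split sets include $r$ pairwise compatible ones.

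The sunflower lemma (Erdős & Rado 1960) says that among more than $w!(s-1)^w$ distinct sets of size $w$, some $s$ have the same pairwise intersection. Pad each core to size $\kappa+1$ with private dummy elements. We obtain $s$ cores with a common pairwise intersection $C$, where $|C|\le\kappa$. Each member of $C$ is split in at most one trade. Discard the trades in which this happens. At least $rm^\kappa$ remain, and $r$ of them agree on the options of all members of $C$. This proves the claim.

For (a), the split sets along a path are disjoint. Scale the trades to the last value $\tau$. The claim and Lemma 2 give $(1-\varepsilon)\tau\le P^*$.

For (b), begin with no constraint enforced. Repeat the following $D$ times: take an optimal relaxed trade subject to the enforced constraints, and then enforce the constraints of its split participants. The values do not increase and the split sets are disjoint, so the same argument applies. □

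## Exchanges with General Bidding Languages

We now fix $k$ and seek polynomial dependence on $1/\varepsilon$. A *language* is a class of encoded admissible families. We assume that any vectors may be attached to the bids, and that unconstrained bids may be added.

The *exact-weight problem* of a language gives an admissible family, integer weights on the bids, and an integer target. It asks for an admissible set with exactly the target weight, if there is one. Call the language *tractable* if this takes polynomial time when the weights and target are written in unary.

One example is the *formula language*. Each participant arranges its bids as the leaves of a tree. A subtree is *active* if it contains an accepted bid. An OR node allows any active children, an XOR node allows at most one, and an AND node allows all or none. Each participant may also assign nonnegative costs to its bids and impose one limit on the total cost of its accepted bids. A partial bid is charged in full. Such a limit expresses a budget or a capacity.

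**Lemma 4** *The formula language is tractable, even with costs written in binary. Without AND nodes, its families are closed under subsets.*

PROOF. For each node and each possible total weight, compute the least cost of a nonempty allowed set in the subtree with that weight. At an XOR node, take the minimum over the children. At an AND node, combine the children one at a time, adding weights and costs. At an OR node, do the same while allowing children to be skipped, provided one is used.

At each participant's root, keep the weights whose least cost meets the limit, together with the empty set. Then combine the participants one at a time by adding weights. All tables have polynomial size, and backtracking recovers a set. The second claim is immediate. □

Papadimitriou and Yannakakis (2000) use an exact-weight algorithm after rounding each coordinate. We round in a basis made of accepted bids, so that those same bids can cancel the error. For a set $S$ of bids, write $a(S)=\sum_{b\in S}a_b$, and similarly for other vectors indexed by bids.

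**Lemma 5** *Fix a tractable language, and let $0<\eta\le1/2$ with $1/\eta$ an integer. In time $(N/\eta)^{O(k)}L^{O(1)}$ we can list admissible sets with the following property. For every admissible $S$ and every $F\subseteq S$ with $|F|\le k$, some listed set $S'\supseteq F$ has fills $x_b\in[1-2\eta,1]$ on $S'\setminus F$ satisfying*

$$\sum_{b\in S'\setminus F}x_ba_b=(1-\eta)\,a(S\setminus F).$$

PROOF. Let $B\subseteq S\setminus F$ be a spanner of the vectors of $S\setminus F$. Let $U$ consist of the bids outside $F$ whose vectors lie in the span of $B$ and have coordinates $\alpha_b\in[-2,2]^B$ in that basis. Thus $S\setminus F\subseteq U$. Put $M=N/\eta$ and $w_b=\lfloor M\alpha_b\rfloor$, rounding each coordinate.

The algorithm enumerates $F$, $B$, and the integer vector $W=w(S\setminus F)$. There are at most $(N+1)^{k+d}(4MN+1)^d$ choices. For each, it seeks and lists an admissible $S'$ with

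$$F\cup B\subseteq S'\subseteq F\cup U,\qquad w(S'\setminus F)=W. \tag{4}$$

Each inclusion is one counting equation. So (4) consists of at most $d+2$ integer equations, whose sides have absolute value at most $2MN$. Adding them with multipliers that are successive powers of $4MN+1$ gives one equivalent equation. This is an exact-weight instance with weights of magnitude $(N/\eta)^{O(k)}$.

For the correct choice, $S$ itself satisfies (4), so some $S'$ is listed. Both $M\alpha(S\setminus F)-W$ and $M\alpha(S'\setminus F)-W$ have all coordinates in $[0,N]$. Hence

$$e=\alpha(S\setminus F)-\alpha(S'\setminus F)\in[-\eta,\eta]^B.$$

Set $x_b=(1-\eta)(1+e_b)$ for $b\in B$, and $x_b=1-\eta$ on the rest of $S'\setminus F$. These fills lie in $[1-2\eta,1]$ and have the required sum. □

**Theorem 3** *In a tractable language, each of the following can be found deterministically in time $(N/\varepsilon)^{O(k)}L^{O(1)}$.*

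*(a) If the admissible family is closed under subsets, a matching with surplus at least $(1-\varepsilon)P^*$ and at most $k$ partial bids.*

*(b) A matching with surplus at least $(1-\varepsilon)P^0$, at most $k+1$ partial bids, and shortfall at most $\varepsilon$.*

PROOF. For (a), take $\eta=\varepsilon$. Compute an optimal vertex matching on each listed set, and return the best. To bound its surplus, choose an optimal matching $x^*$ with at most $k$ partial bids. Let $S$ be its support and $F$ its set of partial bids. Extend the fills of Lemma 5 by $(1-\eta)x_b^*$ on $F$. The total vector is exactly $(1-\eta)(0,P^*)$.

For (b), take $\eta=\varepsilon/(2N)$. On each listed set $S'$, maximize surplus subject to

$$\sum_{b\in S'}x_bq_b=0,\qquad \sum_{b\in S'}(1-x_b)\le\varepsilon,\qquad x_b\le1.$$

Every feasible solution has support exactly $S'$, so it is a matching. Only $k+1$ constraints are not of the form $x_b\le1$, so a vertex has at most $k+1$ partial bids. Apply Lemma 5 to an optimal all-or-nothing set, with $F=\emptyset$. It gives a solution of one of these programs with shortfall at most $2\eta N=\varepsilon$ and surplus $(1-\eta)P^0$. □

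The hypothesis of part (b) cannot be weakened.

**Theorem 4** *For any language, the following are equivalent.*

1. *The language is tractable.*
2. *For every fixed $k$, the guarantee of Theorem 3(b) can be met in time polynomial in $L$ and $1/\varepsilon$.*
3. *This can be done for $k=1$.*

PROOF. It remains to show that 3 implies 1. Given weights $w_b$ and target $W$, give bid $b$ quantity $-w_b$ and price zero. Add an unconstrained bid with quantity $W$ and price 1. Let $G$ be the largest of $1$, $|W|$ and the $|w_b|$, and take $\varepsilon=1/(2G)$.

If the target is attainable, then $P^0=1$, so the returned matching accepts the added bid. Let $S$ be its other accepted bids. Raising all positive fills to 1 changes the balance by at most $\varepsilon G<1$. By integrality, $w(S)=W$. □

## Exchanges with Budgets and Capacities

Kothari, Sandholm, and Suri asked how many partial bids are needed for polynomial-time clearing when the only substitutability comes from budgets and capacities. Suppose that $g$ participants each have one constraint $\sum_bc_bx_b\le C$ on their own bids, with $c_b,C\ge0$, and that there are no other constraints. Here partial bids are charged pro rata. Counting vertices gives $k+g$. This is the right number for exact optimality, but for approximation the term $g$ disappears.

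**Theorem 5** *Fix $k\ge1$, and let $g\ge0$.*

*(a) Surplus at least $P^0$ can be obtained in polynomial time with $k+g$ partial bids. Obtaining it with $k+g-1$ partial bids is NP-hard.*

*(b) Surplus at least $(1-\varepsilon)P^0$ can be obtained with $k$ partial bids in time polynomial in $L$ and $1/\varepsilon$, even if $g$ is part of the input. With $k-1$ partial bids, it is NP-hard to obtain any positive surplus when $P^0>0$.*

PROOF. The algorithm for (a) computes an optimal vertex of the linear program. For (b), apply Lemma 4 and Theorem 3(a), charging every accepted bid in full. This stricter rule excludes no all-or-nothing matching, and its matchings satisfy the pro rata constraints.

Both lower bounds start from a subset sum instance with positive integers $u_1,\ldots,u_n$ and target $1\le Z\le\sum_\ell u_\ell$.

*Hardness in (a).* Put $M=1+\sum_\ell u_\ell$. All buy bids offer 2 per unit, and all sell bids ask 1 per unit. For each item, create a buy bid for $Z$ units and sell bids for $u_1,\ldots,u_n$ units. Add $g$ buyers, each with budget $2MZ$ and with bids for $Mu_1,\ldots,Mu_n$ units of item 1. For each of these bids, add a sell bid of the same size.

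Surplus equals the number of units bought, which is at most $kZ+gMZ$. If the subset sum instance is solvable, then $P^0$ attains this bound. Any matching that attains it fills the $k$ unbudgeted buy bids and exhausts every budget.

Consider $k+g$ disjoint groups: the sell bids of each item, and the bids of each budgeted buyer. With fewer than $k+g$ partial bids, some group contains none, and its accepted bids give a subset with sum $Z$. For the sellers of item 1, this follows by reducing the balance equation modulo $M$. For the other groups it is immediate.

*Hardness in (b).* No budgets are needed. Put $M_j=j\,(k+1)!$ and $Z_j=M_jZ+1$ for $j=1,\ldots,k$. The numbers $Z_j$ are pairwise coprime. Indeed, a prime dividing $Z_j$ and $Z_{j'}$ divides $jZ_{j'}-j'Z_j=j-j'$. It then divides $M_j$, which is impossible.

For item $j$, create sell bids at price zero for $1,M_ju_1,\ldots,M_ju_n$ units. A subset of them supplies exactly $Z_j$ units if and only if the subset sum instance is solvable. One buyer offers 1 for the bundle $(Z_1,\ldots,Z_k)$. A solvable instance has $P^0=1$.

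Consider a matching with at most $k-1$ partial bids in which the buyer has fill $f>0$. If $f<1$, then two items $j,j'$ have no partial seller. Both $fZ_j$ and $fZ_{j'}$ are then integers, so $f$ is an integer, a contradiction. Thus $f=1$. Some item has no partial seller, and its accepted sellers solve the subset sum instance. □

## Limits on the Running Time

The Exponential Time Hypothesis (ETH) says that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$. Consider systems of at most $n$ equations in $n$ binary variables, each requiring three variables to sum to 1. ETH implies that, for some $c>0$, these cannot be solved in time $O(2^{cn})$. This follows from sparsification (Impagliazzo, Paturi, & Zane 2001) and the linear-size reduction to one-in-three satisfiability (Schaefer 1978).

**Theorem 6** *Assume ETH. There is $\gamma>0$ such that, for every fixed $k\ge2$, no algorithm for $k$-item exchanges with ordinary XOR-bids does either of the following.*

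*(a) Find positive surplus whenever $P^*>0$, in time $O(L^{\gamma k})$.*

*(b) Find surplus at least $(1-\varepsilon)P^*$ in time $O(L^C\varepsilon^{-\gamma k})$, for any constant $C$, even one depending on $k$.*

*Both statements allow any number of partial bids.*

PROOF. Take $\gamma=c/5$. Any group of the equations can be combined into one equivalent equation in base 4, since no digit sum exceeds 3. In both constructions, the sellers ask zero and a single buyer offers 1.

For (a), combine all the equations into $\sum_vw_v\xi_v=W$. Divide the variables evenly into $k-1$ groups. There is one weight item, and one token item for each group. Seller $j$ has an XOR alternative for each subset $S$ of group $j$, which supplies one token $j$ and $w(S)$ units of weight. The buyer wants one of each token and $W$ units of weight.

If the buyer has fill $f>0$, the tokens force every seller to have fill $f$. The chosen subsets then have total weight $W$. Conversely, a solution of the system gives surplus 1. Since $L=O(n2^{n/(k-1)})$, the algorithm would solve the system in time $2^{2\gamma n}n^{O(1)}$.

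For (b), divide the equations evenly into $k-1$ groups, and combine each group. This gives $\sum_vw_v\xi_v=W$ in $\mathbb Z^{k-1}$, with all entries between $0$ and $G=4^{\lceil n/(k-1)\rceil}$. Use $k-1$ weight items and one token item. Seller $v$ supplies either one token, or one token together with $w_v$. The buyer wants $n$ tokens and $W$. A solvable system has $P^*=1$.

Take $\varepsilon=1/(2(n+1)G)$, and suppose the buyer has fill at least $1-\varepsilon$. The sellers' fills then sum to at least $n-\varepsilon n$. Let $S$ be the sellers using their second alternative. Balance gives

$$\|w(S)-W\|_\infty\le\varepsilon nG+\varepsilon G<1,$$

so $S$ solves the system. The running time would be $2^{4\gamma n}n^{O(1)}$. Both running times contradict ETH. □

## Conclusions

Partial acceptance remains useful when bids are substitutes. For a fixed number of items, the same $k$ partial bids that give optimality for unconstrained bids give a fully polynomial approximation scheme for XOR-bids, whereas $k-1$ give no approximation at all unless P = NP. When the XOR-lists are short, a search tree whose size is independent of the number of participants suffices.

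The exponents in Theorems 1 and 2 are far too large to predict practical running times, and we have not tried to minimize them. It also remains open whether the strengths of the two schemes can be combined in a running time of the form $f(k,m)\,\varepsilon^{-O(k)}L^{O(1)}$. Theorem 6 does not exclude this.
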